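\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prox}{\operatorname{prox}}

\title{A Short Proof of Fixed-Time Convergence of Time-Varying Neurodynamic Systems for Mixed Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the fixed-time (FXT) convergence theorem stated by Khan, Varshney and Ahmad for a time-varying proximal neurodynamic model (TVPNM) that solves strongly pseudomonotone mixed variational inequality problems (MVIPs). The proof rests on one inequality, symmetric in the error and the residual, which replaces the usual collection of residual estimates. Well-posedness and the settling time then follow together from a bound on how long a classical solution can avoid the equilibrium. The stated constants are obtained exactly, whereas the earlier arguments lose a factor in one of them. Only textbook facts are quoted.
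\end{abstract}

\noindent{\bf Keywords} Mixed variational inequalities, proximal dynamics, strong pseudomonotonicity, fixed-time stability, settling time.

\section{Introduction}
Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm of $\R^l$. Optimality conditions, complementarity problems and Nash equilibria can all be written as variational inequalities \cite{FP,KS}, and MVIPs allow a nonsmooth convex term as well. Their solutions are the zeros of a residual $\phi(w)=w-\mathcal H(w)$, where $\mathcal H$ is a projection or proximal step.

For strongly pseudomonotone Lipschitz operators and small step sizes, the projection iteration converges linearly \cite{KV}. Its neurodynamic counterpart $\dot w=-\phi(w)$ converges exponentially; see \cite{HSV}, and \cite{Ju21} for MVIPs.

Rescaling the residual brings the state to the solution $w^*$ within a time independent of the initial point, which is FXT stability in the sense of Polyakov \cite{Pol}. This was proved for strongly monotone MVIPs in \cite{Garg}, for a general class of exponentially stable systems in \cite{OJ}, and for inclusion problems in \cite{Tran}. Time-varying coefficients were studied in \cite{Ngu,Ju25,Khan}. Khan, Varshney and Ahmad \cite[Theorem~3.2]{KVA} state an explicit settling-time bound for a model with three such coefficients under strong pseudomonotonicity. That theorem is the subject of this paper.

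The proof in \cite{KVA} and the closest related proofs \cite{Garg,Tran,Khan} follow a common scheme. They identify solutions with equilibria, derive lower bounds for the residual from a contraction estimate, and add an upper bound $\|\phi(w)\|\le\Lambda\|w-w^*\|$ with $\Lambda>1$. They then invoke a well-posedness result for rescaled vector fields, such as \cite[Proposition~2]{Garg}, and a Lyapunov criterion for FXT stability \cite{Pol,Ngu}. The upper bound divides the constant $\Theta_1$ of Theorem~\ref{main} below by $\Lambda^{1-\rho_1}$. In \cite{KVA}, where $\Lambda=4\zeta/(4\zeta-\mu L^2)$, this factor is present in the last inequality of the proof but absent from the statement. Also, the criterion quoted there assumes a continuous vector field, while the model is discontinuous at $w^*$.

This paper makes the following contributions.
\begin{enumerate}
\item A single inequality (Lemma~\ref{key}) replaces the characterization of equilibria and the separate residual estimates. The upper bound on the residual is no longer needed, so the factor $\Lambda^{1-\rho_1}$ never arises.
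\item The settling time is estimated as the lifetime of a classical solution in $\R^l\setminus\{w^*\}$. This also proves well-posedness, and the discontinuity requires no separate theory.
\end{enumerate}
Three ingredients are taken from earlier work: the quadratic Lyapunov function, the contraction computation \eqref{contract} (see \cite{KV,Garg}), and the comparison of the Lyapunov function with the level $1$ (see \cite{Pol,Ngu}). All three are written out in full below.

\section{Preliminary Results and Notation}
Let $\Omega\subseteq\R^l$ be closed and convex, and let $\Psi:\R^l\to\R\cup\{+\infty\}$ be convex and lower semicontinuous, with $D:=\Omega\cap\operatorname{dom}\Psi\ne\emptyset$. Given $\Upsilon:\R^l\to\R^l$, the problem $\operatorname{MVIP}(\Upsilon,\Omega)$ is to find $w^*\in D$ such that
\begin{equation}\label{mvi}
\langle\Upsilon(w^*),y-w^*\rangle+\Psi(y)-\Psi(w^*)\ge0,\qquad\forall y\in D.
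\end{equation}
Fix $\mu>0$ and put
\[
\prox_{\mu\Psi}(v):=\arg\min_{y\in\Omega}\Big\{\Psi(y)+\frac1{2\mu}\|v-y\|^2\Big\},\qquad v\in\R^l .
\]
The assumptions involve two constants $\zeta,L>0$.

\medskip\noindent\textbf{Assumption (A1).} For all $w,y\in D$,
\begin{multline*}
\langle\Upsilon(w),y-w\rangle+\Psi(y)-\Psi(w)\ge0\\
\Longrightarrow\quad\langle\Upsilon(y),y-w\rangle+\Psi(y)-\Psi(w)\ge\zeta\|y-w\|^2 .
\end{multline*}
\textbf{Assumption (A2).} $\|\Upsilon(w)-\Upsilon(y)\|\le L\|w-y\|$ for all $w,y\in\R^l$.

\medskip\noindent\textbf{Assumption (A3).} $\mu L^2<2\zeta$. Equivalently,
\[
\Xi:=(1+2\mu\zeta-\mu^2L^2)^{-1/2}\in(0,1).
\]
Remark~\ref{domains} compares the domains in \eqref{mvi} and (A2) with those written in \cite{KVA}.

We use three textbook facts.
\begin{itemize}
\item[(a)] The map $\prox_{\mu\Psi}:\R^l\to D$ is well defined and nonexpansive, and $\nu=\prox_{\mu\Psi}(v)$ satisfies the optimality condition \cite[Propositions 12.26 and 12.28]{BC}
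\begin{equation}\label{prox}
\langle v-\nu,y-\nu\rangle\le\mu\big(\Psi(y)-\Psi(\nu)\big),\qquad\forall y\in D.
\end{equation}
\item[(b)] (Picard--Lindel\"of \cite[Chapter~I]{Hale}.) Let $U\subseteq\R^l$ be open, and let $\mathcal G:[t_0,\infty)\times U\to\R^l$ be continuous and locally Lipschitz in $w$. Then $\dot w=\mathcal G(t,w)$, $w(t_0)=w_0\in U$, has a unique maximal solution $w:[t_0,\tau)\to U$. If $\tau<\infty$, no compact subset of $U$ contains this solution.
\item[(c)] (Brouwer.) A continuous self-map of a nonempty compact convex subset of $\R^l$ has a fixed point.
\end{itemize}

Solvability of \eqref{mvi} is taken for granted in \cite{KVA}; for results of this kind see \cite{KVK,MQ}. For completeness we include the classical truncation argument \cite[Chapter~I]{KS}, which is the only use of (c).

\begin{lemma}\label{exist}
Under \textnormal{(A1)} and \textnormal{(A2)}, problem \eqref{mvi} has a solution.
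\end{lemma}

\begin{proof}
Write $f(w,y):=\langle\Upsilon(w),y-w\rangle+\Psi(y)-\Psi(w)$ for $w,y\in D$, and let $a:=\prox_{\mu\Psi}(0)$. By \eqref{prox}, $-f(a,w)\le C\|w-a\|$ with $C:=\|\Upsilon(a)-a/\mu\|$. So, by (A1), $f(w,a)\ge0$ implies $\|w-a\|\le C/\zeta$.

Take a closed ball $B$ about $a$ of radius greater than $C/\zeta$, and form the proximal operator with $\Omega\cap B$ in place of $\Omega$. By (c), the map $w\mapsto\prox_{\mu\Psi}(w-\mu\Upsilon(w))$ then has a fixed point $w^*$, and \eqref{prox} gives $f(w^*,\cdot)\ge0$ on $D\cap B$. In particular $f(w^*,a)\ge0$, so $w^*$ is interior to $B$. Thus $w^*$ is a local, hence global, minimizer of the convex function $f(w^*,\cdot)$ on $D$, which is \eqref{mvi}.
\end{proof}

\section{Main Results on FXT Convergence}
Set
\[
\mathcal H(w):=\prox_{\mu\Psi}(w-\mu\Upsilon(w)),\qquad \phi(w):=w-\mathcal H(w).
\]
By (a) and (A2), $\phi$ is Lipschitz. The only other property of $\phi$ that we need is the following.

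\begin{lemma}\label{key}
Assume \textnormal{(A1)--(A3)}, and let $w^*$ solve \eqref{mvi}. For every $w\in\R^l$,
\begin{equation}\label{sym}
\langle w-w^*,\phi(w)\rangle\ \ge\ (1-\Xi)\max\big\{\|w-w^*\|,\|\phi(w)\|\big\}^2 .
\end{equation}
In particular, $\phi(w)=0$ if and only if $w=w^*$, and so the solution is unique.
\end{lemma}

\begin{proof}
Write $x=w-w^*$, $\phi=\phi(w)$, $y=\mathcal H(w)$ and $z=y-w^*$, so that $x=\phi+z$. Use \eqref{prox} with test point $w^*$, then replace $\Upsilon(w)$ by $\Upsilon(y)$ using (A2) and apply (A1) to the pair $w^*,y$:
\begin{equation}\label{basic}
\langle\phi,z\rangle\ge\mu\big(\langle\Upsilon(w),z\rangle+\Psi(y)-\Psi(w^*)\big)\ge\mu\zeta\|z\|^2-\mu L\|\phi\|\|z\|.
\end{equation}
Hence
\begin{equation}\label{contract}
\|x\|^2=\|\phi+z\|^2\ge\big(\|\phi\|-\mu L\|z\|\big)^2+\Xi^{-2}\|z\|^2 ,
\end{equation}
so $\|z\|\le\Xi M$, where $M:=\max\{\|x\|,\|\phi\|\}$. Now
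\[
\langle x,\phi\rangle=\|x\|^2-\langle x,z\rangle=\|\phi\|^2+\langle\phi,z\rangle .
\]
The expression belonging to the longer of $x$ and $\phi$ is at least $M^2-M\|z\|\ge(1-\Xi)M^2$. This proves \eqref{sym}. If either $x$ or $\phi$ vanishes, \eqref{sym} forces both to vanish.
\end{proof}

\subsection{The FXT Converging TVPNM}
Let $0<\rho_1<1<\rho_2$, and let $\Upsilon_1,\Upsilon_2,\Upsilon_3:[t_0,\infty)\to(0,\infty)$ be continuous. The model of \cite{KVA} is
\begin{equation}\label{model}
\dot w=-e(t,w)\,\phi(w),\qquad w(t_0)=w_0,
\end{equation}
where
\[
e(t,w):=\begin{cases}
\dfrac{\Upsilon_1(t)}{\|\phi(w)\|^{1-\rho_1}}+\dfrac{\Upsilon_2(t)}{\|\phi(w)\|^{1-\rho_2}}+\dfrac{\Upsilon_3(t)}{\|\phi(w)\|},&\phi(w)\ne0,\\[3mm]
0,&\phi(w)=0.
\end{cases}
\]

\begin{definition}
A \emph{trajectory} is a locally absolutely continuous function $w:[t_0,\infty)\to\R^l$ with $w(t_0)=w_0$ that satisfies the equation in \eqref{model} almost everywhere. Its \emph{settling time} is the least $\mathcal T\ge t_0$ such that $w(t)=w^*$ for all $t\ge\mathcal T$.
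\end{definition}

\subsection{Convergence Analysis of the TVPNM}
The following statement contains \cite[Theorem~3.2]{KVA}, with the same constants.

\begin{theorem}\label{main}
Assume \textnormal{(A1)--(A3)}. For $i=1,2$ put $p_i=(1+\rho_i)/2$ and $\mathcal F_i(t)=\int_{t_0}^t\Upsilon_i(s)\,ds$, and let
\[
\Theta_1=2^{p_1}(1-\Xi),\qquad\Theta_2=2^{p_2}(1-\Xi)^{\rho_2}.
\]
Suppose that
\begin{gather*}
\frac1{\Theta_2(p_2-1)}<\int_{t_0}^\infty\Upsilon_2(s)\,ds,\\
\mathcal F_1\circ\mathcal F_2^{-1}\Big(\frac1{\Theta_2(p_2-1)}\Big)+\frac1{\Theta_1(1-p_1)}<\int_{t_0}^\infty\Upsilon_1(s)\,ds .
\end{gather*}
Then \eqref{mvi} has a unique solution $w^*$, and \eqref{model} has a unique trajectory for every $w_0\in\R^l$. Along it, $\|w(t)-w^*\|$ is nonincreasing, and the settling time satisfies
\begin{equation}\label{time}
\mathcal T\le\mathcal F_1^{-1}\bigg(\mathcal F_1\circ\mathcal F_2^{-1}\Big(\frac1{\Theta_2(p_2-1)}\Big)+\frac1{\Theta_1(1-p_1)}\bigg).
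\end{equation}
\end{theorem}

\begin{proof}
Lemmas~\ref{exist} and \ref{key} give the unique solution $w^*$. Keep the notation $x,\phi,M$ from the proof of Lemma~\ref{key}, and put $c=1-\Xi$ and $V=\frac12\|x\|^2$.

\emph{Descent.} Let $w\ne w^*$. By \eqref{sym} and the Cauchy--Schwarz inequality, $c\|x\|\le\|\phi\|\le M$. Since $\rho_1<1<\rho_2$, \eqref{sym} gives
\begin{align*}
\langle x,\phi\rangle\|\phi\|^{\rho_1-1}&\ge cM^2M^{\rho_1-1}\ge c\|x\|^{1+\rho_1}=\Theta_1V^{p_1},\\
\langle x,\phi\rangle\|\phi\|^{\rho_2-1}&\ge c\|x\|^2(c\|x\|)^{\rho_2-1}=\Theta_2V^{p_2}.
\end{align*}
All three terms of $e$ are positive. Therefore, whenever \eqref{model} holds,
\begin{equation}\label{descent}
\dot V=-e\,\langle x,\phi\rangle\le-\Theta_i\Upsilon_i(t)V^{p_i},\qquad i=1,2,
\end{equation}
the case $w=w^*$ being trivial. So $V$ is nonincreasing and no trajectory can leave $w^*$. This settles the case $w_0=w^*$.

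\emph{Lifetime.} Let $w_0\in U:=\R^l\setminus\{w^*\}$. As $\phi$ is Lipschitz and has no zero in $U$, fact (b) gives a unique maximal solution $w:[t_0,\tau)\to U$. Let $t_1=\mathcal F_2^{-1}\big(1/(\Theta_2(p_2-1))\big)$, and let $t_2>t_1$ be the right-hand side of \eqref{time}. Both exist by hypothesis. Suppose that $\tau>t_2$, and let $v$ be the value of $V$ at $t_1$. Since $0<V<\infty$ on $[t_0,t_2]$, dividing \eqref{descent} by $V^{p_i}$ and integrating yields
\begin{align*}
\int_1^\infty\frac{d\xi}{\xi^{p_2}}&=\Theta_2\int_{t_0}^{t_1}\Upsilon_2(s)\,ds<\int_v^\infty\frac{d\xi}{\xi^{p_2}},\\
\int_0^1\frac{d\xi}{\xi^{p_1}}&=\Theta_1\int_{t_1}^{t_2}\Upsilon_1(s)\,ds<\int_0^v\frac{d\xi}{\xi^{p_1}},
\end{align*}
where the equalities restate the definitions of $t_1$ and $t_2$. The first line says $v<1$ and the second says $v>1$. Hence $\tau\le t_2$.

As $t\uparrow\tau$, $V$ decreases to $0$, since otherwise $w(t)$ would stay in a compact annulus in $U$, contrary to (b). The speed $\Upsilon_1\|\phi\|^{\rho_1}+\Upsilon_2\|\phi\|^{\rho_2}+\Upsilon_3$ is bounded on $[t_0,\tau)$, so setting $w(t)=w^*$ for $t\ge\tau$ gives a Lipschitz trajectory with $\mathcal T=\tau\le t_2$. It is the only one, because every trajectory is a classical solution while in $U$ and cannot leave $w^*$.
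\end{proof}

The proof is now complete. The first remark below concerns the reading of the hypotheses, and the second records two by-products.

\begin{remark}\label{domains}
\begin{enumerate}
\item In \cite{KVA}, the test point in \eqref{mvi} ranges over $\R^l$, although the proximal minimum is taken over $\Omega$. The two formulations agree when $\operatorname{dom}\Psi\subseteq\Omega$. In every case a solution in that sense solves \eqref{mvi}, so it is the point $w^*$ above.

\item In \cite{KVA}, (A2) is written on $\Omega$, but its consequences are used at all points of $\R^l$. If $\Upsilon$ is $L$-Lipschitz only on $\Omega$, the theorem still holds for the dynamics on $\Omega$. To see this, apply it to $\Upsilon\circ P_\Omega$, where $P_\Omega$ is the metric projection. For $t<\tau$, the function $E(t)=\exp\int_{t_0}^te(s,w(s))\,ds$ satisfies $(Ew)'=E'\,\mathcal H(w)$. So $w(t)$ is an average of $w_0$ and values of $\mathcal H$. If $w_0\in\Omega$, it therefore stays in $\Omega$, where the two models coincide.

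\item For $w_0\notin\Omega$, a hypothesis outside $\Omega$ is necessary. Take $\Omega=\R\times\{0\}$, let $\Psi$ be its indicator function, and let $\Upsilon(w)=(w_1-w_1^2w_2,0)$. The assumptions hold on $\Omega$ with $\zeta=L=\mu=1$, and $w^*=0$. On the hyperbola $w_1w_2=2$, the residual $\phi(w)=(-w_1,w_2)$ is tangent to the hyperbola. A solution starting there never approaches $w^*$.
\end{enumerate}
\end{remark}

\begin{remark}
\begin{enumerate}
\item The last step in the proof of Lemma~\ref{key} applies to any map satisfying $\|\mathcal H(w)-w^*\|\le\Xi\|w-w^*\|$ with $\Xi<1$. It therefore also removes the factor $(1+\Xi)^{1-\rho_1}$ from the Lyapunov inequalities in the proofs of \cite[Theorem~3.5]{Tran} and \cite[Theorem~2]{Khan}.

\item With a different constant, the range of $\mu$ can be doubled. Put $\alpha=\mu L$, $\gamma=\mu\zeta$, $s=\|\phi\|$, $u=\|z\|$ and $c_0=(\gamma-\alpha^2/4)/(1+\alpha+\gamma)$. By \eqref{basic}, which does not use (A3),
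\begin{align*}
\langle x,\phi\rangle&\ge s^2-\alpha su+\gamma u^2\\
&=c_0(s+u)^2+\frac{\big((1+\alpha/2)s-(\gamma+\alpha/2)u\big)^2}{1+\alpha+\gamma}.
\end{align*}
If $\mu L^2<4\zeta$, then $c_0>0$. Since $s+u\ge M$, both \eqref{sym} and Theorem~\ref{main} then hold with $c_0$ in place of $1-\Xi$.
\end{enumerate}
\end{remark}

\subsection{Special Case}
For constant coefficients, the two integral conditions hold automatically. When $\Psi$ is the indicator function of $\Omega$, this is the projection model of \cite[Section~3.3]{KVA}.

\begin{corollary}
Assume \textnormal{(A1)--(A3)}, and let $t_0=0$ and $\Upsilon_i\equiv\beta_i>0$ for $i=1,2,3$. For every $w_0\in\R^l$,
\[
\mathcal T\le\frac1{\beta_1\Theta_1(1-p_1)}+\frac1{\beta_2\Theta_2(p_2-1)} .
\]
\end{corollary}

\begin{proof}
Substitute $\mathcal F_i(t)=\beta_it$ in \eqref{time}.
\end{proof}

The first term is that of \cite[Corollary~3.1]{KVA} divided by $\Lambda^{1-\rho_1}>1$.

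\section{Conclusion}
FXT convergence of the TVPNM \eqref{model}, with the settling-time bound stated in \cite{KVA}, follows from the symmetric inequality \eqref{sym} and separation of variables. Expanding the inner product about the longer of the error and the residual makes an upper bound on the residual unnecessary. Working in $\R^l\setminus\{w^*\}$ gives existence and uniqueness of trajectories from the same calculation that bounds the settling time.

\begin{thebibliography}{99}
\bibitem{BC} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{FP} F. Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}, Springer, 2003.

\bibitem{Garg} K. Garg, M. Baranwal, R. Gupta and M. Benosman, Fixed-time stable proximal dynamical system for solving MVIPs, \emph{IEEE Trans. Automat. Control} 68 (2023), 5029--5036. Numbering as in arXiv:1908.03517.

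\bibitem{HSV} N.~T.~T. Ha, J.~J. Strodiot and P.~T. Vuong, On the global exponential stability of a projected dynamical system for strongly pseudomonotone variational inequalities, \emph{Optim. Lett.} 12 (2018), 1625--1638.

\bibitem{Hale} J.~K. Hale, \emph{Ordinary Differential Equations}, Dover, 2009.

\bibitem{Ju21} X. Ju, H. Che, C. Li, X. He and G. Feng, Exponential convergence of a proximal projection neural network for mixed variational inequalities and applications, \emph{Neurocomputing} 454 (2021), 54--64.

\bibitem{Ju25} X. Ju, X. Yang, S. Yuan and D.~W.~C. Ho, Fixed-time neurodynamic optimization approach with time-varying coefficients to variational inequality problems and applications, \emph{Commun. Nonlinear Sci. Numer. Simul.} (2025).

\bibitem{Khan} V.~K. Khan, A time-varying coefficient-based fixed-time neurodynamic approach for generalized monotone inclusion problems and its applications, arXiv:2610.05142 (2026).

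\bibitem{KVA} V.~K. Khan, V.~K. Varshney and M.~K. Ahmad, Fixed-time convergence of time-varying neurodynamic systems for mixed variational inequalities, arXiv:2605.00002 (2026).

\bibitem{KV} P.~D. Khanh and P.~T. Vuong, Modified projection method for strongly pseudomonotone variational inequalities, \emph{J. Global Optim.} 58 (2014), 341--350.

\bibitem{KVK} D.~S. Kim, P.~T. Vuong and P.~D. Khanh, Qualitative properties of strongly pseudomonotone variational inequalities, \emph{Optim. Lett.} 10 (2016), 1669--1679.

\bibitem{KS} D. Kinderlehrer and G. Stampacchia, \emph{An Introduction to Variational Inequalities and Their Applications}, SIAM, 2000.

\bibitem{MQ} L.~D. Muu and N.~V. Quy, On existence and solution methods for strongly pseudomonotone equilibrium problems, \emph{Vietnam J. Math.} 43 (2015), 229--238.

\bibitem{Ngu} L.~T. Nguyen, X. Yu, A. Eberhard and C. Li, Fixed-time gradient dynamics with time-varying coefficients for continuous-time optimization, \emph{IEEE Trans. Automat. Control} 68 (2023), 4383--4390.

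\bibitem{OJ} I.~K. Ozaslan and M.~R. Jovanovi\'c, From exponential to finite/fixed-time stability: applications to optimization, arXiv:2409.11713 (2024).

\bibitem{Pol} A. Polyakov, Nonlinear feedback design for fixed-time stabilization of linear control systems, \emph{IEEE Trans. Automat. Control} 57 (2012), 2106--2110.

\bibitem{Tran} N.~V. Tran, A novel neural network with predefined-time stability for solving generalized monotone inclusion problems with applications, arXiv:2601.20338 (2026).
\end{thebibliography}

\end{document}
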